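\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\tilde{\mathcal{K}}^\infty}
\newcommand{\C}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\oy}{\bar y}
\newcommand{\ox}{\bar x}
\newcommand{\oeta}{\bar\eta}
\newcommand{\yref}{y_0^{\mathrm{ref}}}
\newcommand{\done}{\hfill$\triangle$\medskip}

\title{Optimality Conditions for a Controlled Quasi-Variational Sweeping Process via Quadratic Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary derivation of the necessary optimality conditions of Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg for a fully discrete control problem arising in sandpile growth. Once the slacks of the gradient constraints are taken as variables, the dependence of the moving set on the state and the control is confined to smooth equations, which we penalize. No coderivatives or second-order subdifferentials are needed. The original statement requires a repair: its linear independence assumption is never satisfied, and two of its equations fail when that assumption is restricted to active constraints. We prove the repaired theorem for local minimizers, both for the problem as posed and for the forward scheme that underlies the original formulas. Linear independence is used only in the nontriviality condition.
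\end{abstract}

\noindent{\bf Key words.} Sweeping processes, quasi-variational inequalities, necessary optimality conditions, complementarity constraints, penalization

\smallskip
\noindent{\bf AMS subject classifications.} 49J40, 49K21, 90C33

\section{Introduction}

Granular material poured onto a surface piles up until it reaches its angle of repose, and then it slides. In Prigozhin's model \cite{prig}, the height of the pile solves an evolutionary {\em quasi-variational inequality} (QVI), in which the admissible slope depends on the pile itself and on the surface beneath it. Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg \cite{aamnr} ask how this surface should be reshaped so that little material gathers in a prescribed region. Their main result \cite[Theorem~6]{aamnr} is a system of {\em necessary optimality conditions} for the problem discretized in space and time.

The derivation in \cite{aamnr} has three layers. Theorem~4 there computes the coderivative of the velocity mapping from sum and chain rules and a second-order formula of \cite{hos}. Theorem~5 obtains an abstract adjoint inclusion from a nonsmooth multiplier rule and the intersection rule for limiting normals \cite{m18}. Theorem~6 combines the two. We know of no other derivation for this problem.

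Our starting point is that the moving set is a polyhedron with {\em fixed face normals}. The dynamics therefore split into smooth equations and scalar conditions $s\ge0$, $\eta\ge0$, $s\eta=0$, and the latter contain neither the state nor the control. We penalize the equations, keep the scalar conditions, and vary $s$ and $\eta$ one at a time. The whole proof rests on the Farkas lemma, compactness, and Fermat's rule. The penalty technique is due to McShane \cite{mcshane}, and its use for complementarity constraints to Kanzow and Schwartz \cite{ks}. Our contribution is the reduction of the sweeping problem to this technique, together with the corrected optimality system that it yields.

A correction is unavoidable. As printed, \cite[Theorem~6]{aamnr} assumes that $4N$ vectors in a space of dimension at most $2N$ are linearly independent, so it holds vacuously. If only the active gradients are assumed independent, its primal equation and its control equation are false. What we prove is the theorem under this weaker assumption, with the correct equations.

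Section~\ref{sec:problem} states the problem and puts it in complementarity form. Section~\ref{sec:penalty} contains the penalty argument, and Section~\ref{sec:noc} derives the optimality conditions. Section~\ref{sec:compare}, which is not part of the proof, matches these conditions with the printed ones and justifies the corrections. We close with some remarks in Section~\ref{sec:conclusion}.

\section{Problem Formulation and Complementarity Form}\label{sec:problem}

Fix $N,M\in\mathbb N$ and $T,\sigma>0$, and put $\tau:=T/M$. The remaining data are vectors $a,\yref,f_1,\ldots,f_M\in\R^N$, a closed box $\A\subset\R^N$, discrete partial derivatives $D_1,D_2\in\R^{N\times N}$, and a smoothed slope bound $\tilde M_\infty\colon\R^N\times\R^N\to\R^N$. We need $\tilde M_\infty$ to be of class $C^1$, whereas \cite{aamnr} takes it of class $C^2$. The moving set is
\[
\K(y,u):=\big\{v\in\R^N\;\big|\;|(D_kv)_i|\le(\tilde M_\infty(y,u))_i,\;\;i=1,\ldots,N,\;k=1,2\big\}.
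\]
For a convex set $Z$, the normal cone $N_Z(z)$ consists of all $w$ with $\la w,z'-z\ra\le0$ for every $z'\in Z$ if $z\in Z$, and it is empty otherwise. The smoothed discrete problem of \cite{aamnr} reads as follows.

\medskip
{\bf Problem} $(\mathbb P^M_N)$. Minimize
\[
J:=\tau\sum_{j=1}^M\la a,y_j-y_0\ra+\frac\sigma2\|y_0-\yref\|^2
\]
over controls $y_0\in\A$ and states $y_1,\ldots,y_M\in\R^N$ subject to
\begin{equation}\label{sweep}
f_j-\frac{y_j-y_{j-1}}\tau\in N_{\K(y_j,y_0)}(y_j),\qquad j=1,\ldots,M.
\end{equation}

Inclusion \eqref{sweep} is a discrete, state-dependent version of Moreau's {\em sweeping process} \cite{moreau}. Coderivatives of normal cone mappings are the customary tool for optimizing discretized processes of this kind; see \cite{chhm} and the recent papers \cite{cmnp,dmn}. We use instead a complementarity form, as is common in numerical nonsmooth optimal control \cite{npd}.

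List the $m:=4N$ linear inequalities defining $\K(y,u)$ as $\la d_l,v\ra\le\mu_l(y,u)$. Thus $d_l$ is a row of $\pm D_1$ or $\pm D_2$, and $\mu_l$ is a component of $\tilde M_\infty$. The functions
\[
g_l(y,u):=\mu_l(y,u)-\la d_l,y\ra,\qquad l=1,\ldots,m,
\]
are the functions $g^l_k$ of \cite{aamnr}, numbered by a single index. Write $0\le\eta\perp s\ge0$ for $\eta\ge0$, $s\ge0$, $\eta s=0$. By the Farkas lemma, the normal cone to a polyhedron at one of its points consists of the nonnegative combinations of the outer normals of the active inequalities. Hence \eqref{sweep} holds if and only if there are numbers $\eta_{lj}$ with
\begin{equation}\label{farkas}
\frac{y_j-y_{j-1}}\tau=f_j-\sum_{l=1}^m\eta_{lj}d_l,\qquad 0\le\eta_{lj}\perp g_l(y_j,y_0)\ge0.
\end{equation}

This is a backward scheme with the directions $d_l$. The formulas of \cite[Theorem~6]{aamnr}, however, belong to a forward scheme with the directions $\nabla_yg_l$. The next problem covers both.

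\medskip
{\bf Problem} $(\mathbb S)$. Given $\theta\in\{0,1\}$, vectors $h_1,\ldots,h_M\in\R^N$, and $C^1$ mappings $n_l\colon\R^N\times\R^N\to\R^N$, minimize $J$ over $y_0\in\A$, $y_1,\ldots,y_M\in\R^N$, and $\eta_1,\ldots,\eta_{M-\theta}\in\R^m$ subject to
\begin{gather}
\frac{y_j-y_{j-1}}\tau=h_j-\sum_{l=1}^m\eta_{l,j-\theta}\,n_l(y_{j-\theta},y_0),\qquad j=1,\ldots,M,\label{dyn}\\
0\le\eta_{lj}\perp g_l(y_j,y_0)\ge0,\qquad l=1,\ldots,m,\quad j=1,\ldots,M.\label{comp}
\end{gather}
For $\theta=1$ we set $\eta_0=\eta_M=0$. The first velocity is then prescribed, and \eqref{comp} at $j=M$ is the endpoint constraint $g_l(y_M,y_0)\ge0$.

\medskip
Two cases are of interest.
\begin{itemize}
\item[(B)] $\theta=0$, $h_j=f_j$, and $n_l=d_l$. This is $(\mathbb P^M_N)$. Since $J$ does not depend on $\eta$, a local minimizer of $(\mathbb P^M_N)$, together with {\em any} $\eta$ satisfying \eqref{farkas}, is a local minimizer of $(\mathbb S)$.
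\item[(F)] $\theta=1$, $h_{j+1}=-f_j$ for $1\le j<M$, and $n_l=\nabla_yg_l$, where $\tilde M_\infty$ is $C^2$. Here \eqref{dyn} for $j\ge2$ is the primal equation printed in \cite[Theorem~6]{aamnr}, signs included.
\end{itemize}

\section{Penalization of Complementarity Systems}\label{sec:penalty}

The lemma of this section is a form of the Fritz John M-stationarity conditions of Ye \cite[Theorem~2.1]{ye}. Its proof is the penalty argument of \cite{mcshane,bo} and \cite[Theorem~3.1]{ks}, reduced to what we need and given in full. Another elementary route to M-stationarity, due to Harder \cite{harder}, uses a Guignard-type qualification that we do not assume.

Let $Z$ be a closed convex subset of a Euclidean space, and consider the closed set
\[
X:=\big\{x=(z,s,\eta)\in Z\times\R^r\times\R^r\;\big|\;0\le\eta_i\perp s_i\ge0,\;\;i=1,\ldots,r\big\}.
\]
For $x\in X$, let $\C(x)$ be the set of vectors $(w,\gamma,\nu)$ such that $-w\in N_Z(z)$ and, for every $i$,
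\begin{equation}\label{cone}
s_i\gamma_i=\eta_i\nu_i=0\qquad\text{and}\qquad\big[\,\gamma_i\nu_i=0\;\text{ or }\;\min\{\gamma_i,\nu_i\}\ge0\,\big].
\end{equation}
These conditions are preserved when $(w,\gamma,\nu)$ is multiplied by a positive number. They are also preserved under limits in $(x,w,\gamma,\nu)$, since each of them defines a closed set.

\begin{lem}{\bf(multiplier rule).}\label{lem}
Let the function $\varphi$ and the vector function $E$ be of class $C^1$, and let $\ox$ be a local minimizer of $\varphi$ on $\{x\in X\mid E(x)=0\}$. Then there is a pair $(\lambda,q)\ne0$ with $\lambda\ge0$ such that $L:=\lambda\varphi+\la q,E\ra$ satisfies $\nabla L(\ox)\in\C(\ox)$.
\end{lem}

\noindent{\bf Proof.} {\bf Step 1:} {\em If $x$ is a local minimizer on $X$ of a $C^1$ function $\Phi$, then $\nabla\Phi(x)\in\C(x)$.} Write $\nabla\Phi(x)=(w,\gamma,\nu)$. Moving $z$ along segments in $Z$ gives $-w\in N_Z(z)$. If $s_i>0$, then $\eta_i=0$ and $s_i$ can be moved in both directions within $X$, so $\gamma_i=0$. Likewise, $\eta_i>0$ gives $s_i=\nu_i=0$. If $s_i=\eta_i=0$, then either variable can be increased alone, so $\gamma_i,\nu_i\ge0$. In all three cases \eqref{cone} holds.

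\smallskip
\noindent{\bf Step 2:} {\em Penalizing the equations.} Choose a closed ball $B$ around $\ox$ on which $\ox$ is optimal. For $k\in\mathbb N$, let $x^k$ minimize
\[
\Phi_k(x):=\varphi(x)+\frac k2\|E(x)\|^2+\frac12\|x-\ox\|^2
\]
on the compact set $X\cap B$. Since $\Phi_k(x^k)\le\Phi_k(\ox)=\varphi(\ox)$ and $\varphi$ is bounded on $B$, we have $E(x^k)\to0$. Every cluster point $x^*$ of $\{x^k\}$ is therefore feasible and satisfies
\[
\varphi(x^*)+\tfrac12\|x^*-\ox\|^2\le\varphi(\ox)\le\varphi(x^*).
\]
Thus $x^k\to\ox$, and $x^k$ is interior to $B$ for large $k$. Put $\lambda_k:=(1+k\|E(x^k)\|)^{-1}$ and $q_k:=\lambda_kkE(x^k)$. For large $k$, Step~1 yields
\[
\lambda_k\nabla\Phi_k(x^k)=\lambda_k\nabla\varphi(x^k)+\nabla E(x^k)^*q_k+\lambda_k(x^k-\ox)\in\C(x^k).
\]
As $\lambda_k+\|q_k\|=1$, a subsequence of $(\lambda_k,q_k)$ converges to some $(\lambda,q)\ne0$ with $\lambda\ge0$. In the limit we obtain $\nabla L(\ox)\in\C(\ox)$.\done

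\section{Necessary Optimality Conditions for the Discrete Problems}\label{sec:noc}

It remains to differentiate a Lagrangian. Given vectors $p_1,\ldots,p_M\in\R^N$ and $\gamma_1,\ldots,\gamma_M\in\R^m$, set $p_{M+1}:=0$ and
\[
H_j(y,u,\eta):=\sum_{l=1}^m\Big(\gamma_{lj}\,g_l(y,u)-\eta_l\big\la n_l(y,u),p_{j+\theta}\big\ra\Big),\qquad j=1,\ldots,M.
\]

\begin{thm}{\bf(optimality conditions for discrete quasi-variational sweeping processes).}\label{main}
Let $(\oy,\oeta)$ be a local minimizer of $(\mathbb S)$. In particular, $\oy=(\oy_0,\ldots,\oy_M)$ may be any local minimizer of $(\mathbb P^M_N)$, with $\oeta$ taken from \eqref{farkas}. Then there are $\lambda\ge0$, $p_j\in\R^N$ and $\gamma_j\in\R^m$ for $j=1,\ldots,M$, and $\psi\in N_\A(\oy_0)$ with the properties below, where the gradients of $H_j$ are evaluated at $(\oy_j,\oy_0,\oeta_j)$.

\smallskip
\noindent$\bullet$ {\sc nontriviality.} We have $(\lambda,p,\gamma)\ne0$. If
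\begin{equation}\label{li}
\text{for each }j=1,\ldots,M,\text{ the vectors }\nabla_yg_l(\oy_j,\oy_0)\text{ with }g_l(\oy_j,\oy_0)=0\text{ are linearly independent,}
\end{equation}
then moreover
\begin{equation}\label{nontriv}
\lambda+\sum_{j=1}^M\|p_j\|>0.
\end{equation}

\noindent$\bullet$ {\sc dynamic relationships.} Along with the primal equation \eqref{dyn}, we have
\begin{gather}
\frac{p_{j+1}-p_j}\tau-\lambda a=-\nabla_yH_j,\qquad j=1,\ldots,M-1,\label{adj}\\
\psi=\lambda\big(Ta-\sigma(\oy_0-\yref)\big)+p_1+\tau\sum_{j=1}^M\nabla_uH_j.\label{ctrl}
\end{gather}

\noindent$\bullet$ {\sc transversality.}
\begin{equation}\label{trans}
p_M=-\lambda\tau a+\tau\nabla_yH_M,\qquad\text{and}\quad\gamma_M\ge0\;\text{ if }\;\theta=1.
\end{equation}

\noindent$\bullet$ {\sc complementary slackness.} For all $l$ and $j$, with $\nu_{lj}:=\la n_l(\oy_j,\oy_0),p_{j+\theta}\ra$,
\begin{equation}\label{slack}
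\begin{aligned}
g_l(\oy_j,\oy_0)>0&\;\Longrightarrow\;\oeta_{lj}=\gamma_{lj}=0,&\qquad\oeta_{lj}>0&\;\Longrightarrow\;\nu_{lj}=0,\\
\nu_{lj}<0&\;\Longrightarrow\;\gamma_{lj}=0,&\nu_{lj}>0&\;\Longrightarrow\;\gamma_{lj}\ge0.
\end{aligned}
\end{equation}
\end{thm}

\noindent{\bf Proof.} {\bf Step 1:} {\em The Lagrangian.} Introduce slack variables through the equations $s_{lj}=g_l(y_j,y_0)$. Let $X$ be formed by the pairs $(s_{lj},\eta_{lj})$ with $1\le j\le M-\theta$ and by $z:=(y_0,\ldots,y_M)\in Z:=\A\times\R^{NM}$. If $\theta=1$, append the unpaired vector $s_M$ to $z$ and the factor $\R^m_+$ to $Z$. Let $E$ collect the left-hand sides minus the right-hand sides of \eqref{dyn} and of the slack equations, all multiplied by $\tau$. Then $(\mathbb S)$ is the problem of Lemma~\ref{lem} with $\varphi=J$. We obtain $\lambda\ge0$ and $q=(p,\gamma)$, not both zero, such that $\nabla L(\ox)\in\C(\ox)$ for
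\[
L=\lambda J+\sum_{j=1}^M\Big(\la p_j,y_j-y_{j-1}-\tau h_j\ra+\tau\la\gamma_j,s_j\ra-\tau H_j(y_j,y_0,\eta_j)\Big).
\]

\noindent{\bf Step 2:} {\em Reading off the conditions.} At the minimizer $\ox$ we have
\begin{align*}
\nabla_{y_j}L&=\lambda\tau a+p_j-p_{j+1}-\tau\nabla_yH_j,\qquad j=1,\ldots,M,\\
\nabla_{y_0}L&=\lambda\big(\sigma(\oy_0-\yref)-Ta\big)-p_1-\tau\sum_{j=1}^M\nabla_uH_j,\\
\partial L/\partial s_{lj}&=\tau\gamma_{lj},\qquad\partial L/\partial\eta_{lj}=\tau\nu_{lj}.
\end{align*}
The inclusion $-\nabla_zL\in N_Z(\bar z)$ gives $\nabla_{y_j}L=0$ for $j\ge1$ and $\psi:=-\nabla_{y_0}L\in N_\A(\oy_0)$. These are the equations in \eqref{adj}--\eqref{trans}. Conditions \eqref{comp} and \eqref{cone} give \eqref{slack} for $j\le M-\theta$. If $\theta=1$, we also have $-\tau\gamma_M\in N_{\R^m_+}(\bar s_M)$, that is, $\gamma_M\ge0$ and $\gamma_{lM}\bar s_{lM}=0$. Since $\oeta_{lM}=\nu_{lM}=0$ in this case, \eqref{slack} holds for $j=M$ too.

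\smallskip
\noindent{\bf Step 3:} {\em Nontriviality.} Assume \eqref{li}, and suppose that $\lambda=0$ and $p=0$. Then \eqref{adj} and \eqref{trans} reduce to $\sum_l\gamma_{lj}\nabla_yg_l(\oy_j,\oy_0)=0$ for $j=1,\ldots,M$. By \eqref{slack}, $\gamma_{lj}=0$ for inactive indices, so \eqref{li} forces $\gamma=0$. This contradicts $(\lambda,p,\gamma)\ne0$ and proves \eqref{nontriv}.\done

For $(\mathbb P^M_N)$ the directions $n_l=d_l$ are constant. Hence $\nu_{lj}=\la d_l,p_j\ra$, and \eqref{adj}--\eqref{trans} become
\begin{equation}\label{explicit}
\begin{gathered}
\frac{p_{j+1}-p_j}\tau-\lambda a=-\sum_{l=1}^m\gamma_{lj}\nabla_yg_l(\oy_j,\oy_0),\qquad j=1,\ldots,M,\qquad p_{M+1}=0,\\
\lambda\big(Ta-\sigma(\oy_0-\yref)\big)+p_1+\tau\sum_{j=1}^M\sum_{l=1}^m\gamma_{lj}\nabla_ug_l(\oy_j,\oy_0)\in N_\A(\oy_0).
\end{gathered}
\end{equation}
No second derivatives of the slope bound occur, because the normal cone in \eqref{sweep} is taken with the set held fixed.

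\section{Comparison with the Original Statement}\label{sec:compare}

Theorem~6 of \cite{aamnr} assumes that the gradients of all $4N$ functions $g_l$ are linearly independent, which is impossible for functions of $2N$ variables. Condition \eqref{li} asks this only of the active constraints. It refers to gradients in the state variable because the gradients in \cite[Theorems~4 and~6]{aamnr} are paired with vectors of $\R^N$.

To compare the conclusions, take case (F) and put
\[
\lambda^M:=\lambda\tau/T\ge0,\qquad\eta^M_{lj}:=\oeta_{lj}\ge0\;\text{ for }j<M,\qquad\eta^M_{lM}:=\tau\gamma_{lM}\ge0.
\]
Then \eqref{dyn}, \eqref{adj}, and \eqref{trans} give, for $j=1,\ldots,M-1$,
\begin{gather}
\frac{\oy_{j+1}-\oy_j}\tau+f_j=-\sum_{l=1}^m\eta^M_{lj}\nabla_yg_l(\oy_j,\oy_0),\label{o1}\\
\frac{p_{j+1}-p_j}\tau-\frac{\lambda^MTa}\tau=\sum_{l=1}^m\eta^M_{lj}\nabla^2_yg_l(\oy_j,\oy_0)\,p_{j+1}-\sum_{l=1}^m\gamma_{lj}\nabla_yg_l(\oy_j,\oy_0),\label{o2}\\
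p_M=-\lambda^MTa+\sum_{l=1}^m\eta^M_{lM}\nabla_yg_l(\oy_M,\oy_0).\label{o3}
\end{gather}
These are exactly the primal, adjoint, and transversality equations of \cite[Theorem~6]{aamnr}. Its six slackness implications follow from \eqref{slack}, since now $-\nu_{lj}=\la\nabla_yg_l(\oy_j,\oy_0),-p_{j+1}\ra$. Its nontriviality condition
\begin{equation}\label{o4}
\lambda^M+\|\eta^M_M\|+\sum_{j=1}^M\|p_j\|\ne0
\end{equation}
follows from \eqref{nontriv}. The only remaining assertion of that theorem is the control equation
\begin{equation}\label{o5}
\psi=-\lambda^M(Ta+\sigma\oy_0)+\sum_{l=1}^m\eta^M_{lM}\nabla_ug_l(\oy_M,\oy_0),
\end{equation}
which we have replaced by \eqref{ctrl}. The following example shows that \eqref{o5} cannot be kept for either scheme. It also shows that \eqref{o1} and the sign of the terminal multiplier do not carry over to $(\mathbb P^M_N)$.

\begin{exa}{\bf(necessity of the corrections).}\rm\
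Let $N=1$, $M=T=2$, $D_1=1$, $D_2=0$, $\tilde M_\infty\equiv10$, $a=\sigma=1$, $\yref=-3$, and $\A=[-3,-2]$. Then $\tau=1$ and $\K\equiv[-10,10]$.

(i) Take $f_1=f_2=1$. In $(\mathbb P^M_N)$ we have $y_j=y_0+j$ and $J=3+\frac12(y_0+3)^2$, so $\oy_0=-3$. No constraint $g_l\ge0$ is active, and \eqref{li} holds. Equation \eqref{o1} reads $2=0$ and thus fails.

Independently of this, slackness gives $\eta^M=0$ and $\gamma=0$, so \eqref{o5} reads $\psi=\lambda^M$. Since $\psi\in N_\A(-3)=(-\infty,0]$ and $\lambda^M\ge0$, we get $\lambda^M=0$. Then $p_2=p_1=0$ by \eqref{o3} and \eqref{o2}, which contradicts \eqref{o4}. The same contradiction arises in case (F) with $h_1=-1$, where $y_j=y_0-j$ and again $\oy_0=-3$.

(ii) Take $f_1=f_2=20$ in $(\mathbb P^M_N)$. Then $\oy_1=\oy_2=10$. The only active constraint is $g_l(y,u)=10-y\ge0$, condition \eqref{li} holds, and $\oeta_{l1},\oeta_{l2}>0$. By \eqref{slack} we have $p_1=p_2=0$, so $\lambda>0$ by \eqref{nontriv}. Now \eqref{explicit} gives $\gamma_{l2}=-\lambda<0$. Hence $\gamma_M\ge0$ cannot be asserted for $\theta=0$.
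\end{exa}

\section{Concluding Remarks}\label{sec:conclusion}

The optimality conditions for the discrete quasi-variational sweeping process follow from one penalty argument and the differentiation of one Lagrangian. The dependence of the moving set on the state and the control needs no separate treatment, since it enters only the smooth equations $s_{lj}=g_l(y_j,y_0)$. The same proof applies to any $C^1$ cost and any closed convex control set.

We have not considered the existence theorems of \cite{aamnr} or the limit as $\tau\downarrow0$. That limit would require estimates of the multipliers in \eqref{explicit} that are uniform in the step size, and the argument above does not provide them.

\begin{thebibliography}{99}
\small

\bibitem{aamnr} H. Antil, R. Arndt, B. S. Mordukhovich, D. Nguyen, and C. N. Rautenberg, {\em Optimal control of a quasi-variational sweeping process}, arXiv:2209.00075, 2022.

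\bibitem{bo} D. P. Bertsekas and A. E. Ozdaglar, {\em Pseudonormality and a Lagrange multiplier theory for constrained optimization}, J. Optim. Theory Appl., 114 (2002), pp.~287--343.

\bibitem{cmnp} T. H. Cao, B. S. Mordukhovich, T. Nguyen, and T. Phung, {\em Optimal control of prox-regular sweeping processes with variable time}, arXiv:2610.13327, 2026.

\bibitem{chhm} G. Colombo, R. Henrion, N. D. Hoang, and B. S. Mordukhovich, {\em Optimal control of the sweeping process over polyhedral controlled sets}, J. Differential Equations, 260 (2016), pp.~3397--3447.

\bibitem{dmn} Y. Dang, B. S. Mordukhovich, and D. Nguyen, {\em Optimization of a perturbed implicit sweeping process by constrained discontinuous controls}, arXiv:2610.21384, 2026.

\bibitem{harder} F. Harder, {\em A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints}, arXiv:2011.04474, 2020.

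\bibitem{hos} R. Henrion, J. V. Outrata, and T. Surowiec, {\em On the co-derivative of normal cone mappings to inequality systems}, Nonlinear Anal., 71 (2009), pp.~1213--1226.

\bibitem{ks} C. Kanzow and A. Schwartz, {\em Mathematical programs with equilibrium constraints: enhanced Fritz John-conditions, new constraint qualifications, and improved exact penalty results}, SIAM J. Optim., 20 (2010), pp.~2730--2753.

\bibitem{mcshane} E. J. McShane, {\em The Lagrange multiplier rule}, Amer. Math. Monthly, 80 (1973), pp.~922--925.

\bibitem{m18} B. S. Mordukhovich, {\em Variational Analysis and Applications}, Springer, Cham, 2018.

\bibitem{moreau} J. J. Moreau, {\em Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations, 26 (1977), pp.~347--374.

\bibitem{npd} A. Nurkanovi\'c, A. Pozharskiy, and M. Diehl, {\em Solving mathematical programs with complementarity constraints arising in nonsmooth optimal control}, arXiv:2312.11022, 2023.

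\bibitem{prig} L. Prigozhin, {\em Variational model of sandpile growth}, European J. Appl. Math., 7 (1996), pp.~225--235.

\bibitem{ye} J. J. Ye, {\em Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints}, J. Math. Anal. Appl., 307 (2005), pp.~350--369.

\end{thebibliography}

\end{document}
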